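# Double Preconditioning Can Unlearn Features: Which Optimizers Are Compatible with Activation Preconditioning?

Claude

*Autonomous unpublished manuscript*

| Optimizer | First-layer direction | Rate of change of the feature–label covariance |
|---|---|---|
| Activation preconditioning alone | $(1,-4)$ | $+5$ |
| Adam alone | $(-1,-1)$ | $+5$ |
| DoPr-Muon | $(1,-4)/\sqrt{17}$ | $+5/\sqrt{17}$ |
| **DoPr-Adam** | $(1,-1)$ | $\mathbf{-1}$ |

**Table 1.** One linear hidden unit with a small positive output weight, fitting $y=x_1-4x_2$ on inputs of covariance $\left[\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right]$. Each preconditioner improves the feature. Their composition makes it worse.

## Abstract

Double preconditioning (DoPr) multiplies each layer's gradient by the inverse covariance of that layer's inputs, then passes the result to an optimizer such as Adam or Muon. Its feature-learning theory covers only the first stage, and any normalizing optimizer was hypothesized to work as the second. We show that this hypothesis is false. Consider a two-layer linear or ReLU network fitting $y=k^\top x$ on inputs of covariance $\Sigma$, with a sufficiently fast output layer. The sign of $\mathrm{sign}(k)^\top\Sigma k$ decides whether DoPr-Adam starts to learn. When it is negative, the optimizer removes all correlation between features and labels and **converges to the zero predictor**. This happens with probability tending to one from a LoRA-style initialization, even on linear instances that Adam alone and DoPr-Muon both solve. We then classify the steepest-descent optimizers defined by operator norms: DoPr learns every scalar linear target **if and only if the norm on the layer's inputs is Euclidean**.

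## 1 Introduction

Optimizers for deep learning increasingly stack one preconditioner on another. Zhang et al. (2026) introduce DoPr, in which an **activation preconditioner** (AP) feeds a **gradient preconditioner** (GP). Their aim is to reduce **test-time feedback** (TTF), the amplification of errors when a model runs on its own predictions. In a two-layer linear model, they argue that poor features cause TTF and that AP repairs feature learning. They report gains with several GPs and hypothesize, in their Appendix A, that every normalizing GP is compatible with AP.

Their feature-learning result, however, concerns AP with no GP. Adam changes the direction of an update as well as its length. This leads to our question:

> For which gradient preconditioners does double preconditioning still **learn features**?

**Contributions.** **First**, we find a single number whose sign determines whether DoPr-Adam builds or erases weak features (Theorem 1). The theorem covers discrete-time Adam with both moment buffers, linear and ReLU networks, and inexact gradients. Its constants do not depend on the input dimension.

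**Second**, we measure the reach of the failure. It occurs from random initialization and at condition number $1+O(n^{-1/2})$. In a model with strongly correlated inputs, it affects about one random target in five. It can turn features that admit a stabilizing last layer into features that admit none. DoPr-Adam can also destroy an almost perfectly trained network.

Finally, we characterize the compatible GPs among those defined by operator norms (Theorem 2), and give a mask that repairs sign descent. The closest earlier results are local contraction for AP without a GP (Zhang et al., 2024; 2025) and a one-step descent inequality for DoPr-Muon (Du and Su, 2026). Appendix A gives a fuller account.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the standard inner product on vectors or matrices, and $\mathrm{cond}$ for the condition number. The sign function acts entrywise, with $\mathrm{sign}(0)=0$. Positive constants $C,\mu$ may change from line to line, and subscripts record additional dependence.

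## 2 Feature Learning under Double Preconditioning

Let $x\sim\mathrm N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma\succ0$. A linear demonstrator supplies the label $y=k^\top x$, where $k\ne0$. The learner is

$$\hat y=f^\top\phi(Gx),\qquad \phi(z)=az+(1-a)|z|,\qquad a\in[\tfrac12,1].$$

Here $G\in\mathbb R^{d\times n}$ has rows $g_j^\top$, and $f\in\mathbb R^d$ is the *head*. The case $a=\frac12$ is ReLU. The case $a=1$ is the two-layer linear model of Zhang et al. (2026) with a scalar action. Put

$$u=\mathbb E[y\,\phi(Gx)]=aG\Sigma k,\qquad S=\mathbb E[\phi(Gx)\phi(Gx)^\top],\qquad L_\varnothing=\tfrac12k^\top\Sigma k.$$

With $e=S^{-1}u-f$, the loss is

$$L=\tfrac12\mathbb E(y-\hat y)^2=L_\varnothing-f^\top u+\tfrac12f^\top Sf=L_\varnothing-\tfrac12u^\top S^{-1}u+\tfrac12e^\top Se.\tag{2.1}$$

Call a network **collapsed** if $f=0$ and $u=0$. No head on its features beats the zero predictor. It is a strict saddle: the gradient vanishes, but moving $g_1$ by $zk$ and $f_1$ by a small positive multiple of $z$ lowers $L$ at order $z^2$.

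**Activation preconditioning.** The two layers have input second moments $\Sigma$ and $S$. The negative AP gradient of the head is $e$. That of row $j$ of $G$ is $f_jr_j^\top$, where

$$r_j=ak-\Sigma^{-1}\mathbb E[\hat y\,\phi'(g_j^\top x)\,x].\tag{2.2}$$

For $a=1$, every $r_j$ equals $r=k-G^\top f$.

**Adam.** Given scalar inputs $x_0,x_1,\dots$, bias-corrected Adam (Kingma and Ba, 2015) with zero denominator offset returns

$$\mathcal A_t[x]=\frac{m_t}{\sqrt{v_t}},\qquad m_t=\frac{\sum_{l\le t}\beta_1^lx_{t-l}}{\sum_{l\le t}\beta_1^l},\qquad v_t=\frac{\sum_{l\le t}\beta_2^lx_{t-l}^2}{\sum_{l\le t}\beta_2^l},$$

where $0/0=0$. We allow any $\beta_1\ge0$ with $\beta_1^2<\beta_2<1$. We also allow $\beta_1=\beta_2=0$, which is sign descent. DoPr-Adam is

$$f_{t+1,j}=f_{t,j}+\alpha\eta_t\,\mathcal A_t[e_j+\xi_j],\qquad G_{t+1,ji}=G_{t,ji}+\frac{\eta_t}{\sqrt n}\,\mathcal A_t\Big[f_j\Big(r_{ji}+\frac{\xi_{ji}}{\sqrt n}\Big)\Big].\tag{2.3}$$

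The parameter $\alpha$ sets the relative speed of the head. The errors $\xi$ are arbitrary sequences bounded by $\zeta\ge0$. Damping and minibatching give errors of this form, because $f_j$ multiplies row $j$ of every per-example gradient.

We assume $\eta_t\ge\eta_{t+1}\ge\frac{t+1}{t+2}\eta_t>0$, which includes $\eta_t=\eta(1+t)^{-p}$ for $p\in[0,1]$. Write $\tau_t=\sum_{\sigma<t}\eta_\sigma$ for the elapsed training time.

> **Problem Statement.** Start with features that are weakly correlated with the label. When does DoPr strengthen them, and how does the answer depend on the GP?

## 3 Feature Collapse under DoPr-Adam

Near a collapsed network, $r_j\approx ak$. Adam therefore moves $g_j$ roughly along $\mathrm{sign}(f_j)\,s$, and $u_j$ changes at rate $ac\,\mathrm{sign}(f_j)$, where

$$s=\mathrm{sign}(k)/\sqrt n,\qquad c=s^\top\Sigma k=\frac1{\sqrt n}\sum_i\mathrm{sign}(k_i)\,\mathrm{Cov}(x_i,y).$$

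The number $c$ is negative when regression coefficients and marginal covariances disagree in sign, in aggregate. In that case, whenever the head finds a useful feature, the first layer weakens it. We now make this precise. All proofs are in Appendix B.

**Assumption 3.1.** For some $R\ge1$:

1. $I/R\preceq\Sigma\preceq RI$, $\;|c|\ge1/R$, and $1/R\le\sqrt n|k_i|\le R$ for all $i$.
2. $S(G_0)\succeq I/R$, and $\sqrt n|G_{0,ji}|\le R$ for all $i,j$.

This holds for some $R$ whenever $c$ and all $k_i$ are nonzero and $S(G_0)\succ0$.

**Theorem 1 (The sign of $c$ decides).** *There are $\epsilon,\gamma,\alpha_0>0$ depending only on $(R,d,\beta_1,\beta_2)$, and $C_\alpha,\delta_\alpha>0$ depending also on $\alpha$, with the following property. Run (2.3) under Assumption 3.1, with $\alpha\ge\alpha_0$ and $|f_0|+|u_0|\le\epsilon$.*

*(a) Suppose $c<0$. Whenever $\tau_t\ge1$ and $\sum_{\sigma\le t}\eta_\sigma(\eta_\sigma+\zeta)\le\delta_\alpha$,*

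$$|f_t|+|u_t|\le C_\alpha(\eta_t+\zeta).$$

*If $\zeta=0$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\delta_\alpha$, then $(f_t,G_t)$ converges to a collapsed network.*

*(b) Suppose $c>0$, $f_0=0$ and $\eta_0+\zeta\le\delta_\alpha|u_0|$. Then $L_t\le L_\varnothing-\gamma$ for some $t$ with $\tau_t\le1$.*

With exact gradients and a constant step $\eta$, collapse takes at most $\lceil1/\eta\rceil$ steps and lasts for at least order $1/\eta^2$ steps.

Extra width does not remove these traps. If $a<1$ and $n\ge3$, take any number of pairwise nonparallel rows orthogonal to $\Sigma k$. Then $u=0$, and $S\succ0$ because the units have distinct kinks. Part (a) applies throughout a neighborhood of $(0,G)$.

### 3.1 When Does Collapse Occur?

Theorem 1 is local, but in high dimension a random initialization lies in its range. As in LoRA (Hu et al., 2022), we start with a zero head and a random first layer.

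**Corollary 3.2.** *Fix $d$ and $R$, and let $(\Sigma,k)$ satisfy Assumption 3.1(1). Take $f_0=0$, and let $G_0$ have independent entries uniform on $[-n^{-1/2},n^{-1/2}]$. With probability $1-O(1/n)$, the initialization meets the hypotheses of Theorem 1, with $24R$ in place of $R$.*

For an example with $n$ even, let $\Sigma$ be block diagonal with blocks $\left[\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right]$, and let $k=(1,-4,\dots,1,-4)/\sqrt n$. Then $c=-\frac12$, and $R=6$ works. Zhang et al. (2026, Appendix B.4) use this same block to exhibit a failure of gradient descent.

The condition $\alpha\ge\alpha_0$ is also met under standard scaling. Adam learning rates inversely proportional to fan-in (Yang et al., 2022; see also Hayou et al., 2024) correspond to $\alpha=\sqrt n/d$.

Little anisotropy is needed. The next statement is a form of Wielandt's classical inequality.

**Proposition 3.3.** *Let $s,k$ be any vectors at an angle $\vartheta\in(0,\pi/2)$. Some $\Sigma\succ0$ with $\mathrm{cond}(\Sigma)\le\kappa$ has $s^\top\Sigma k<0$ if and only if $\kappa>\frac{1+\cos\vartheta}{1-\cos\vartheta}$. Consequently, for $n\ge2$, instances with all $k_i\ne0$, $c<0$ and $\mathrm{cond}(\Sigma)\le\kappa$ exist exactly when $\kappa>\frac{\sqrt n+1}{\sqrt n-1}$.*

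For one hidden unit and sign descent, we can drop the condition on $\alpha$. The initial feature may then have any correlation with the label, and collapse is permanent at a constant step size.

**Proposition 3.4.** *Let $a=d=1$ and $\beta_1=\beta_2=\zeta=0$, with constant step $\eta$. Suppose all $k_i\ne0$ and $c<0$. For every $\alpha>0$ there is $\epsilon>0$ with the following property. For each initialization with $|f_0|+|g_0|\le\epsilon$ and $g_0\notin\mathbb Rs$, there is $C$ such that $|f_t|+|u_t|\le C\eta$ whenever $\eta\le1/C$ and $t\ge C/\eta$.*

The target need not be adversarial.

**Proposition 3.5.** *Let $\Sigma=(1-\lambda)I+\lambda\mathbf 1\mathbf 1^\top$ with $\lambda\in(0,1)$, and let $k\sim\mathrm N(0,I/n)$. As $n\to\infty$, $\mathbb P(c<0)$ has a positive limit. As $\lambda\to1$, that limit tends to $\frac1\pi\arccos\sqrt{2/\pi}\approx0.206$.*

### 3.2 Trained Networks and Test-Time Feedback

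A positive $c$ guarantees escape from collapse, but not success. On some instances with $c>0$, DoPr-Adam moves away from the correct feature.

**Proposition 3.6.** *For every $\epsilon>0$ there is an instance with $n=2$, $a=d=1$ and $c>0$ on which the following holds for all sufficiently large $\alpha$. There are initializations arbitrarily close to a global minimizer from which (2.3), with $\zeta=0$ and any sufficiently small constant step, reaches $L_t\ge(1-\epsilon)L_\varnothing$.*

Next consider deployment in the system $x_{h+1}=Ax_h+B\hat y_h+w_h$, with $x_0=0$ and independent noise $w_h\sim\mathrm N(0,\Sigma)$. The test-time loss of Zhang et al. (2026) is

$$L_{\rm ideal}=\frac1H\sum_{h=1}^H\mathbb E(k^\top x_h-\hat y_h)^2,$$

measured along the learner's own rollout. Their Proposition 3.2 concerns features that no last layer can rescue. DoPr-Adam can produce such features.

**Proposition 3.7.** *Let $a=1$ and $\lambda>1$. For every $(\Sigma,k)$ there are $A,B$ such that the demonstrator's states have law $\mathrm N(0,\Sigma)$ and:*

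1. *if $u\ne0$, some head makes $L_{\rm ideal}$ independent of $H$;*
2. *if $u=0$, every head has $L_{\rm ideal}\ge\lambda^{2H-2}\,k^\top\Sigma k/H$.*

Random initial features almost surely fall under case 1. The limiting features in Theorem 1(a) fall under case 2.

> **Key Takeaways**
> 1. With a fast head, DoPr-Adam strengthens weak features when $c>0$ and erases them when $c<0$.
> 2. Collapse occurs from random initializations and on well-conditioned inputs.
> 3. After the head is refit, trained features can be exponentially worse under feedback than untrained ones.

## 4 Compatible Gradient Preconditioners

Following Bernstein and Newhouse (2024) and Pethick et al. (2025), we model a GP as steepest descent in an operator norm. Choose an *input norm* $\nu$ on $\mathbb R^n$ and an *output norm* $\omega$ on $\mathbb R^d$, and set

$$\|D\|=\sup_{x\ne0}\frac{\omega(Dx)}{\nu(x)},\qquad \mathrm{GP}(M)\in\arg\max_{\|D\|\le1}\langle M,D\rangle.$$

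We take $\mathrm{GP}(0)=0$, and choose a rank-one maximizer when $M$ has rank one. The pair $\ell_2\to\ell_2$ gives Muon (Jordan et al., 2024), and $\ell_2\to\ell_\infty$ gives row normalization. The pair $\ell_1\to\ell_\infty$ gives sign descent, and $\ell_1\to\ell_2$ gives column normalization.

In this section $a=1$ and $1\le d<n$. The head uses Euclidean normalization, which is Muon on a single row:

$$G_{t+1}=G_t+\eta_t\,\mathrm{GP}(f_tr_t^\top),\qquad f_{t+1}=f_t+\alpha\eta_t\,e_t/|e_t|.\tag{4.1}$$

If $S$ is singular, we set $e=S^+(u-Sf)$.

Say that a method **learns** $(\Sigma,k)$ if the following holds for every $\alpha>0$ and every initialization with $f_0=0$, $u_0\ne0$ and $\mathrm{rank}(G_0)=d$. There are $T$ and $C$ such that, for all sufficiently small constant steps $\eta$,

$$\min_{t\le T/\eta}L_t\le C\eta^2.$$

**Theorem 2 (Classification).** *For any $\nu$ and $\omega$, the following are equivalent.*

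1. *The input norm $\nu$ is a multiple of the Euclidean norm.*
2. *$\langle N,\mathrm{GP}(N\Sigma^{-1})\rangle>0$ for every matrix $N\ne0$ and every $\Sigma\succ0$.*
3. *The iteration (4.1) learns every $(\Sigma,k)$.*

*If they fail, then for some $(\Sigma,k)$ and all large $\alpha$, the conclusion of Theorem 1(a) with $\zeta=0$ holds for (4.1) on a nonempty open set of initializations.*

Condition 2 says that DoPr gives a descent direction for the layer in any network, under any differentiable loss. So Muon and row normalization are compatible with AP, whereas sign descent and column normalization are not. The output norm plays no role.

### 4.1 Repairing Sign Descent

Let $N$ be a layer's negative raw gradient and $M$ its negative AP gradient. Borrowing the mask of cautious optimizers (Liang et al., 2024), define the update direction

$$D=\mathrm{sign}(M)\odot\mathbf 1\{M\odot N>0\},\tag{4.2}$$

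where $\odot$ is the entrywise product. The comparison must use the raw gradient. A mask inside the GP would compare $\mathrm{sign}(M)$ with $M$ and remove nothing.

**Proposition 4.1.** *Applying (4.2) in both layers learns every $(\Sigma,k)$. So does Adam without AP.*

> **Key Takeaways**
> 1. An operator-norm GP is compatible with AP exactly when its input norm is Euclidean.
> 2. On linear networks, collapse comes from the composition. Adam alone learns, and so does AP with Euclidean normalization.
> 3. Masking against the raw gradient restores learning for sign descent.

## 5 Discussion

The two stages of DoPr cannot be chosen independently. AP turns the gradient toward the parameter error. A non-Euclidean GP turns it again, and the result can point uphill. In a two-layer network, the head then follows the deteriorating features until both are collapsed.

These results do not contradict the empirical gains of DoPr-Adam. For example, $c>0$ whenever $\Sigma$ is diagonal. They do suggest an inexpensive diagnostic: monitor each layer's inner product between its update and its negative raw gradient. They also leave a question for larger models.

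> With many outputs, can DoPr-Adam lose a few target directions while the total loss continues to fall?

## A Extended Related Work

**Activation preconditioning and feature learning.** Zhang, Toso, Anderson and Matni (2024) and Zhang et al. (2025) prove local contraction of the feature subspace with a least-squares head. They allow vector outputs but apply no GP. Proposition 3.6 shows that such contraction can be lost when Adam is added.

**Composed preconditioners.** Du and Su (2026) derive DoPr-Muon independently, under the name Newton–Muon. Their Proposition 3 proves that its update has nonnegative inner product with the negative gradient, and they analyze one step on softmax regression. Our implication 1 ⇒ 2 extends their inequality to every output norm. To our knowledge, the converse, the global learning guarantee and the collapse results are new. Mohamadi et al. (2026) apply an input factor both before and after Adam. For a fixed factor this amounts to a change of coordinates, and our negative results do not apply to it.

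**Dynamics of normalized optimizers.** The closeness of Adam to sign descent is well known (Balles and Hennig, 2018; Zhang, Zou and Cao, 2024). Lemma B.1(i)–(ii) are estimates of that kind. Jiang et al. (2022) describe an early rank-one phase of plain Adam in two-layer linear networks.

The nonconvergence examples of Reddi et al. (2018), Karimireddy et al. (2019) and Parshakova et al. (2026) use changing losses, sampling noise or nonsmoothness. Our linear examples have a fixed polynomial loss and exact gradients, and the base optimizer solves them.

**Relay systems.** Our tracking argument follows the idea of sliding-mode control (Utkin, 1992). The oscillation in Proposition 3.4 resembles the twisting controller (Levant, 1993).

## B Extended Derivations and Proofs

Write $\theta_t=\eta_t+\zeta$. The condition on the schedule implies

$$\eta_{t-l}\le(1+l)\eta_t\qquad(0\le l\le t).\tag{B.1}$$

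In B.1–B.3, constants do not depend on $n$, the schedule or $\zeta$. They depend on $\alpha$ only where indicated.

### B.1 Estimates for Adam

The summed bound in part (iii) lets us control Adam over an infinite horizon, with no lower bound on its second-moment buffer.

**Lemma B.1.** *With $C$ depending only on $\beta_1,\beta_2$:*

*(i) $|\mathcal A_t[x]|\le C$.*

*(ii) If $|x_{\sigma+1}-x_\sigma|\le\Lambda\eta_\sigma$ for $\sigma<t$ and $|\xi_\sigma|\le\zeta$, then $\big|x_t\mathcal A_t[x+\xi]-|x_t|\big|\le C(\Lambda\eta_t+\zeta)$.*

*(iii) Let $|\chi_\sigma|\le\frac13$, and put $D_t=|\mathcal A_t[x(1+\chi)]-\mathcal A_t[x]|$. Then, for every integer interval $J$,*

$$D_t\le C\max_{\sigma\le t}|\chi_\sigma|,\qquad \sum_{t\in J}D_t^2\le C\Big(1+\sum_{t\in J}\chi_t^2\Big).$$

*Proof.* The claims are immediate for sign descent. Otherwise put $q=\beta_1/\sqrt{\beta_2}<1$, $y_\sigma=\beta_2^{-\sigma/2}x_\sigma$ and $Z_t=\sum_{\sigma\le t}y_\sigma^2$. Then

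$$\mathcal A_t[x]=b_t\,Z_t^{-1/2}\sum_{\sigma\le t}q^{t-\sigma}y_\sigma,$$

where $0<b_t\le(1-\beta_2)^{-1/2}$ does not depend on $x$. Cauchy–Schwarz gives

$$\mathcal A_t[x]^2\le C\sum_{\sigma\le t}q^{t-\sigma}y_\sigma^2/Z_t,\tag{B.2}$$

which proves (i).

For (ii), (B.1) gives $|x_{t-l}+\xi_{t-l}-x_t|\le\Lambda l(l+1)\eta_t+\zeta$. The two buffers are averages, with weights at most $\beta_1^l$ and $\beta_2^l$ at lag $l$. The triangle inequalities in weighted $\ell_1$ and $\ell_2$ therefore bound both $|m_t-x_t|$ and $\big|\sqrt{v_t}-|x_t|\big|$ by $C(\Lambda\eta_t+\zeta)$. Now use (i) and the identity

$$|x_t|\mathcal A_t-x_t=\mathcal A_t\,(|x_t|-\sqrt{v_t})+m_t-x_t.$$

For (iii), discard times with $Z_t=0$, when both outputs vanish. Let $Y_t=\sum_{\sigma\le t}y_\sigma^2\chi_\sigma^2$, and let $Z_t'$ be the analogue of $Z_t$ for $x(1+\chi)$. Then $Z_t'\ge Z_t/4$ and $|\sqrt{Z_t'}-\sqrt{Z_t}|\le\sqrt{Y_t}$. Comparing numerators and denominators gives

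$$D_t\le C\sum_{\sigma\le t}q^{t-\sigma}|\chi_\sigma|+2|\mathcal A_t[x]|\sqrt{Y_t/Z_t}.\tag{B.3}$$

This proves the pointwise bound.

Let $t'=\min J$. In the first term of (B.3), indices $\sigma<t'$ contribute at most $Cq^{t-t'}$. Young's convolution inequality handles the indices in $J$. So this term satisfies the summed bound.

For the second term, (B.2) gives, for any $m$ with $Z_m>0$,

$$\sum_{t\ge m}\frac{\mathcal A_t[x]^2}{Z_t}\le C\sum_\sigma\frac{y_\sigma^2}{Z_{\max(\sigma,m)}^2}\le\frac C{Z_m}+C\sum_{\sigma>m}\Big(\frac1{Z_{\sigma-1}}-\frac1{Z_\sigma}\Big)\le\frac{2C}{Z_m}.$$

Write $Y_t=Y_{t'}+\sum_{t'<\sigma\le t}y_\sigma^2\chi_\sigma^2$ and exchange the sums:

$$\sum_{t\in J}\mathcal A_t[x]^2\frac{Y_t}{Z_t}\le C\frac{Y_{t'}}{Z_{t'}}+C\sum_{\sigma\in J}\frac{y_\sigma^2\chi_\sigma^2}{Z_\sigma}\le C\Big(1+\sum_{\sigma\in J}\chi_\sigma^2\Big).\qquad\blacksquare$$

**Lemma B.2.** *If $V_{\sigma+1}\le\max\{V_\sigma-\mu\eta_\sigma,\Lambda\theta_\sigma\}$ for $t'\le\sigma<t$, then*

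$$V_t\le\max\{V_{t'}-\mu(\tau_t-\tau_{t'}),\;C_{\mu,\Lambda}\theta_t\}.$$

*Proof.* Unroll the recursion. By (B.1), the term arising at time $t-l$ is at most

$$\Lambda\zeta+\eta_{t-l}\Big(\Lambda-\mu\sum_{i=1}^{l-1}\frac1{1+i}\Big).$$

The bracket is negative once $l$ exceeds some $l_0(\mu,\Lambda)$. For smaller $l$, use $\eta_{t-l}\le(1+l_0)\eta_t$. ∎

### B.2 A Collapse Lemma

The following lemma serves both main theorems. Fix a norm $[\cdot]$ on $\mathbb R^{d\times n}$ and any $s\in\mathbb R^n$. Let $c=s^\top\Sigma k$ and $\mathcal B_\varrho=\{|f|\le\varrho,\ [G-G_0]\le\varrho\}$. Consider iterates

$$f_{t+1}=f_t+\alpha\eta_th_t,\qquad G_{t+1}=G_t+\eta_t(p_ts^\top+E_t).$$

Assume that, for some $\varrho_0\in(0,1]$:

**(H1)** $1/C\le|c|\le C$. For all $p$ and $E$, $[ps^\top]\le C|p|$ and $|E\Sigma k|\le C[E]$. On $\mathcal B_{\varrho_0}$, the map $S$ is $C$-Lipschitz and $I/C\preceq S\preceq CI$.

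Assume also that, whenever $\zeta\le\varrho\le\varrho_0$ and iterates $0,\dots,t$ lie in $\mathcal B_\varrho$:

**(H2)** $|h_t|,|p_t|\le C$ and $[E_t]\le C\varrho$. Moreover,
$$\langle h_t,e_t\rangle\ge|e_t|/C-C_\alpha\theta_t,\qquad\langle p_t,f_t\rangle\ge|f_t|/C-C_\alpha\theta_t.$$

**(H3)** If $|f_\sigma|\le\Lambda\theta_\sigma$ on an interval $J=[t',t]$ with $\sum_J\eta_\sigma^2\le1$, then
$$\Big[\sum_J\eta_\sigma E_\sigma\Big]\le C_\Lambda\Delta_J,\qquad\text{where }\Delta_J=\Big(\sum_J\eta_\sigma^2\Big)^{1/2}+\zeta\sum_J\eta_\sigma.$$

**Lemma B.3.** *Under (H1)–(H3), both conclusions of Theorem 1 hold, with constants determined by those above. In part (a), all iterates up to the stated time lie in $\mathcal B_\varrho$, where $\varrho$ can be fixed arbitrarily small by decreasing $\epsilon$ and $\delta_\alpha$.*

*Proof.* We choose $\varrho\le\varrho_0/2$ first, then $\alpha_0\ge1$, then $\epsilon$, and finally $\delta_\alpha$. In both parts, the hypotheses give $\theta_0\le2\sqrt{\delta_\alpha}$.

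All estimates below are made up to and including the first exit from $\mathcal B_\varrho$. For small $\delta_\alpha$, the exit point still lies in $\mathcal B_{\varrho_0}$. We use the following inequality, valid in any inner-product norm:

$$0\le|x+y|-|x|-\frac{\langle x,y\rangle}{|x|}\le\frac{|y|^2}{2|x|}.\tag{B.4}$$

*Step 1: the head tracks its least-squares value.* By (H1), $S^{-1}u$ is $C$-Lipschitz. Hence

$$|e_{t+1}|\le|e_t-\alpha\eta_th_t|+C\eta_t.$$

If $|e_t|\ge C_\alpha\theta_t$ for a large enough $C_\alpha$, then (H2) and (B.4) bound the right side by $|e_t|-(2\mu\alpha-C)\eta_t$. Otherwise $|e_{t+1}|\le C_\alpha\theta_t$. For $\alpha_0\ge C/\mu$, Lemma B.2 yields

$$|e_t|\le\max\{|e_0|-\mu\alpha\tau_t,\;C_\alpha\theta_t\}.\tag{B.5}$$

Let $t_1$ be the first time with $\tau_t\ge|e_0|/(\mu\alpha)$. From then on, $|e_t|\le C_\alpha\theta_t$.

*Step 2: the correlation moves with the sign of $c$.* Put $S_0=S(G_0)$ and $\rho_t=(u_t^\top S_0^{-1}u_t)^{1/2}$. We have

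$$u_{t+1}=u_t+\eta_tw_t,\qquad w_t=a(cp_t+E_t\Sigma k),\qquad |w_t|\le C.$$

For $t\ge t_1$, Step 1 and the Lipschitz bound on $S$ give $|S_0^{-1}u_t-f_t|\le C\varrho\rho_t+C_\alpha\theta_t$. By (H1) and (H2),

$$\mathrm{sign}(c)\,u_t^\top S_0^{-1}w_t\ge(1/C-C\varrho)\rho_t-C_\alpha\theta_t.$$

Fix $\varrho$ so that the bracket is at least $1/(2C)$. Applying (B.4) in the $S_0^{-1}$ inner product gives

$$\mathrm{sign}(c)\,(\rho_{t+1}-\rho_t)\ge\mu\eta_t\qquad\text{whenever }t\ge t_1\text{ and }\rho_t\ge C_\alpha\theta_t.\tag{B.6}$$

*Step 3: collapse when $c<0$.* We have $\tau_{t_1}\le C\epsilon+\eta_0$, so $\rho_t\le C(\epsilon+\eta_0)$ for $t\le t_1$. By (B.6) and Lemma B.2, there is $t_2\ge t_1$ with $\tau_{t_2}\le C(\epsilon+\eta_0)$ such that

$$|f_t|+|u_t|\le C_\alpha\theta_t\qquad(t\ge t_2).\tag{B.7}$$

Here we used $|f_t|\le|e_t|+C\rho_t$. For $t\le t_2$, the same bounds give

$$|f_t|+[G_t-G_0]\le C\epsilon+C_\alpha\theta_0.$$

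Choose $\epsilon$ and $\delta_\alpha$ so that this is at most $\varrho/2$ and $\tau_{t_2}\le1$.

It remains to exclude drift along the set of collapsed networks. For $t>t'\ge t_2$, let $J=[t',t-1]$, $P=\sum_J\eta_\sigma p_\sigma$ and $\mathcal E=\sum_J\eta_\sigma E_\sigma$. Then

$$G_t-G_{t'}=Ps^\top+\mathcal E,\qquad u_t-u_{t'}=a(cP+\mathcal E\Sigma k).$$

The second identity bounds $|P|$ by $C(|u_t|+|u_{t'}|+[\mathcal E])$. With (B.7) and (H3), we obtain

$$[G_t-G_{t'}]\le C_\alpha(\theta_{t'}+\Delta_J).\tag{B.8}$$

Within the horizon of part (a), the right sides of (B.7) and (B.8) are at most $C_\alpha\sqrt{\delta_\alpha}$. For small $\delta_\alpha$, no exit occurs, so (B.7) holds as claimed. Under the infinite-horizon hypotheses, (B.8) shows that $G_t$ is Cauchy, and (B.7) shows that the limit is collapsed.

*Step 4: escape when $c>0$.* Since $f_0=0$, we have $|e_0|\le C\rho_0$ and $\tau_{t_1}\le C\rho_0/\alpha+\eta_0$. For large $\alpha_0$ and small $\delta_\alpha$, it follows that $\rho_{t_1}\ge\rho_0/2\ge C_\alpha\theta_0$. Induction in (B.6) then gives $\rho_t\ge\mu(\tau_t-\tau_{t_1})$.

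Also, $|f_t|+[G_t-G_0]\le C(\epsilon+\tau_t)+C_\alpha\theta_0$. Hence there is $T\in(0,\frac12]$, independent of $\alpha$, such that no exit occurs while $\tau_t\le2T$. Decrease $\epsilon$ and $\delta_\alpha$ so that $\tau_{t_1}\le T/2$ and $\eta_0\le T$.

At the first time with $\tau_t\ge T$, we have $\tau_t\le1$, $\rho_t\ge\mu T/2$ and $|e_t|\le C_\alpha\theta_0$. Part (b) now follows from (2.1). ∎

### B.3 Proof of Theorem 1

Take $[E]=\sqrt n\max_{j,i}|E_{ji}|$ and $s=\mathrm{sign}(k)/\sqrt n$. We verify the three hypotheses.

**(H1).** We have $\|E\|_F\le\sqrt d\,[E]$ and $|\Sigma k|\le R^2$. Since $\phi$ is $1$-Lipschitz and $\phi(0)=0$,

$$\|S(G)-S(G')\|_F\le R\,(\|G\|_F+\|G'\|_F)\,\|G-G'\|_F.$$

So (H1) holds for a small $\varrho_0$ depending only on $R$ and $d$.

**The first-layer inputs.** Let $z_l=g_l^\top x$ have standard deviation $\varsigma_l$. On $\mathcal B_{\varrho_0}$, we have $1/C\le\varsigma_l\le C$, because $\varsigma_l^2\ge S_{ll}$.

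The Gaussian variable $\psi=(\Sigma^{-1}x)_i$ satisfies $\mathrm{Cov}(\psi,z_l)=G_{li}$. Write $\psi=G_{ji}z_j/\varsigma_j^2+\psi'$, with $\psi'$ independent of $z_j$. Gaussian integration by parts, conditionally on $z_j$, gives

$$\mathbb E[\phi(z_l)\phi'(z_j)\psi]=\frac{G_{ji}}{\varsigma_j^2}\,\mathbb E[\phi(z_l)\phi'(z_j)z_j]+\mathrm{Cov}(z_l,\psi')\,\mathbb E[\phi'(z_l)\phi'(z_j)].$$

Its absolute value is at most $|G_{li}|+2|G_{ji}|\varsigma_l/\varsigma_j\le C/\sqrt n$. By (2.2) and the lower bound on $|k_i|$,

$$r_{ji}+\xi_{ji}/\sqrt n=ak_i(1+\chi_{ji}),\qquad|\chi_{ji}|\le C(|f|+\zeta).$$

Decrease $\varrho_0$ so that $|\chi_{ji}|\le\frac14$. Adam is odd and invariant under positive rescaling of its input. Therefore (2.3) has the required form, with

$$h_{t,j}=\mathcal A_t[e_j+\xi_j],\qquad p_{t,j}=\mathcal A_t[f_j],\qquad E_{t,ji}=s_i\big(\mathcal A_t[f_j(1+\chi_{ji})]-\mathcal A_t[f_j]\big).$$

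**(H2).** Lemma B.1(i) bounds $h_t$ and $p_t$, and the pointwise part of (iii) bounds $E_t$. The increments of $f$ and $e$ are then at most $C_\alpha\eta_t$. Part (ii), summed over coordinates, gives the two inner-product bounds.

**(H3).** Fix $j,i$ and suppress these indices. On $J$, we have $|\chi_\sigma|\le\Lambda'\theta_\sigma$ with $\Lambda'=C(\Lambda+1)$. Let $\chi'$ equal $\chi$ before $J$, and equal $\chi$ clipped to $[-\Lambda'\eta_\sigma,\Lambda'\eta_\sigma]$ on $J$. Then

$$1+\chi=(1+\chi')(1+\chi''),\qquad|\chi''|\le\min\{\tfrac13,\tfrac43\Lambda'\zeta\}.$$

Apply the pointwise bound of Lemma B.1(iii) to $\chi''$. Apply its summed bound, with Cauchy–Schwarz, to $\chi'$. This gives

$$\sqrt n\sum_J\eta_\sigma|E_{\sigma,ji}|\le C\Lambda'\zeta\sum_J\eta_\sigma+C\Big(\sum_J\eta_\sigma^2\Big)^{1/2}\Big(1+\Lambda'^2\sum_J\eta_\sigma^2\Big)^{1/2}\le C_\Lambda\Delta_J.$$

Lemma B.3 completes the proof. ∎

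### B.4 Remaining Proofs for Section 3

**Proof of Corollary 3.2.** The matrix $G_0\Sigma G_0^\top$ has mean $\frac{\mathrm{tr}\,\Sigma}{3n}I\succeq I/(3R)$. Its entries have variance $O(\|\Sigma\|_F^2/n^2)=O(1/n)$. By Chebyshev's inequality, it dominates $I/(6R)$ with probability $1-O(1/n)$.

The odd and even parts of $\phi(Gx)$ are uncorrelated. On this event, therefore, $S(G_0)\succeq a^2G_0\Sigma G_0^\top\succeq I/(24R)$. Finally, $\mathbb E|u_0|^2\le dR^4/n$, so $|u_0|\le\epsilon$ with probability $1-O(1/n)$. ∎

**Proof of Proposition 3.3.** The nonzero eigenvalues of $\frac12(sk^\top+ks^\top)$ are $\frac12|s||k|(\cos\vartheta\pm1)$. Hence

$$\min_{I\preceq\Sigma\preceq\kappa I}s^\top\Sigma k=\tfrac12|s||k|\big((1+\cos\vartheta)-\kappa(1-\cos\vartheta)\big).$$

For $s=\mathrm{sign}(k)/\sqrt n$, we have $\cos\vartheta=\|k\|_1/(\sqrt n|k|)$. Its infimum over vectors with no zero entry is $1/\sqrt n$. ∎

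**Proof of Proposition 3.4.** Put $X=u/|c|$, $Y=f/\alpha$ and $b_t=\alpha S_t/|c|$. As long as $|fg_i|<|k_i|$ for all $i$, the iteration is exactly

$$X_{t+1}=X_t-\eta\,\mathrm{sign}(Y_t),\qquad Y_{t+1}=Y_t+\eta h_t,\qquad h_t=\mathrm{sign}(X_t-b_tY_t),$$

and $g_t=g_0-(X_t-X_0)s$. This line misses the origin, so $b_t\ge b$ for some $b\in(0,\frac12]$.

Define $W=X-bY$ and $V=|W|+|Y|$. Then $|X|,|Y|\le V$. While $V\le V_0+\epsilon$, both $f$ and $g$ are $O(\epsilon)$, with a constant independent of $b$. For small $\epsilon$, the displayed iteration is therefore valid in this range, and $b_t\le\bar b$ for some $\bar b$.

Every step changes $V$ by at most $3\eta$. Call a step *regular* if $Y_tY_{t+1}>0$ and $W_tW_{t+1}>0$. A regular step lowers $V$ by at least $b\eta$. To see this, assume $Y_t>0$ by symmetry.

- If $W_t>0$, the change in $V$ is $\eta(-1+(1-b)h_t)\le-b\eta$.
- If $W_t<0$, then $X_t-b_tY_t\le W_t<0$. So $h_t=-1$, and the change is $-b\eta$.

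Let $l=\lceil9/b\rceil$ and $C_1=(2\bar b+4)l$. Consider a window of $l$ steps that starts with $V\ge C_1\eta$.

- If initially $|Y|>l\eta$, then $Y$ keeps its sign, and $W$ is strictly monotone.
- Otherwise $|Y|\le2l\eta$ and $|W|>2\bar bl\eta$ throughout, and $W$ keeps its sign. Then $h_t=\mathrm{sign}(W_t)$ is constant, so $Y$ is strictly monotone.

In either case at most two steps are irregular. Across the window, $V$ changes by at most $-(l-2)b\eta+6\eta\le-2\eta$. Consequently

$$V_t\le\max\{V_0-2\eta\lfloor t/l\rfloor,\;(C_1+3l)\eta\}+3l\eta.$$

For small $\eta$, this stays below $V_0+\epsilon$, which closes the induction and proves the claim. ∎

**Proof of Proposition 3.5.** Here $c=(1-\lambda)s^\top k+\lambda(\mathbf 1^\top s)(\mathbf 1^\top k)$. By the law of large numbers, $s^\top k\to\sqrt{2/\pi}$. By the central limit theorem, $(\mathbf 1^\top s,\mathbf 1^\top k)$ converges in law to a Gaussian pair $(Z_1,Z_2)$ with unit variances and correlation $\sqrt{2/\pi}$. Thus

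$$\mathbb P(c<0)\to\mathbb P\Big(Z_1Z_2<-\tfrac{1-\lambda}{\lambda}\sqrt{2/\pi}\Big)>0.$$

As $\lambda\to1$, this tends to $\mathbb P(Z_1Z_2<0)=\frac1\pi\arccos\sqrt{2/\pi}$. ∎

**Proof of Proposition 3.6.** Let $k=(1,2)/\sqrt2$, so that $s=(1,1)/\sqrt2$. For $Q>4$, define $\Sigma\succ0$ by

$$k^\top\Sigma k=1,\qquad s^\top\Sigma k=2,\qquad s^\top\Sigma s=Q.$$

Along $g(z)=k+zs$, we have $S(z)=1+4z+Qz^2$, and the least-squares head is $f(z)=(1+2z)/S(z)$. The residual

$$k-f(z)g(z)=\frac z{S(z)}\big((2+Qz)k-(1+2z)s\big)$$

has positive entries for $z>0$. The loss on this curve is $L_\varnothing\big(1-(1+2z)^2/S(z)\big)$. It vanishes at $z=0$ and tends to $(1-4/Q)L_\varnothing$. Fix $Q$ and $Z$ so that it exceeds $(1-\epsilon)L_\varnothing$ at $z=Z$.

Take $\alpha$ large compared with the Lipschitz constant of $u/S$ near $g([0,Z+1])$. Start at $(f(z_0),g(z_0))$ for any $z_0\in(0,Z)$. In a small tube around the part of the curve with $z\in[z_0,Z+1]$, the entries of $fr$ are Lipschitz and bounded below by a positive constant.

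While the iterates remain in this tube, Step 1 of Lemma B.3 gives $e_t=O(\eta)$. Lemma B.1(ii) shows that both first-layer Adam outputs are $1+O(\eta)$. Hence $g_t=g(z_0+t\eta)+O(\eta)$. For small $\eta$, the iterates stay in the tube until $z_0+t\eta$ passes $Z$. ∎

**Proof of Proposition 3.7.** Take $B=\lambda\Sigma k/(k^\top\Sigma k)$ and $A=-Bk^\top$. The demonstrator's states satisfy $x_{h+1}=w_h$. The learner's action error $\varepsilon_h=r^\top x_h$ satisfies

$$\varepsilon_{h+1}=-\lambda\Big(1-\frac{f^\top u}{k^\top\Sigma k}\Big)\varepsilon_h+r^\top w_h.$$

If $u\ne0$, choose $f$ with $f^\top u=k^\top\Sigma k$. Then $L_{\rm ideal}=r^\top\Sigma r$. If $u=0$, the multiplier is $-\lambda$ for every head, and $r^\top\Sigma r\ge k^\top\Sigma k$. Hence $\mathbb E\varepsilon_H^2\ge\lambda^{2H-2}k^\top\Sigma k$. ∎

### B.5 Proofs for Section 4

In this subsection, constants may depend on the instance, the initialization and $\alpha$. They depend on $T$ only where indicated.

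**Lemma B.4.** *Let $a=1$, $G_{t+1}=G_t+\eta D_t$ and $f_{t+1}=f_t+\alpha\eta h_t$, with $\|D_t\|_F,|h_t|\le C$. Suppose that, for every $T$ and all $t\le T/\eta$,*

$$\langle-\nabla_GL,D_t\rangle\ge\mu\|\nabla_GL\|_F-C_T\eta,\qquad\langle-\nabla_fL,h_t\rangle\ge\frac{\mu|\nabla_fL|}{\mathrm{cond}(S_t)}-C_T\eta,$$

*where the fraction is zero for singular $S_t$. Then the method learns $(\Sigma,k)$.*

*Proof.* The iterates have norm at most $C(1+t\eta)$, and $L$ is a polynomial. Each step therefore changes $L$ by its first-order term, up to an error $C_T\eta^2$.

At initialization, $\nabla_fL=-u_0\ne0$ and $S\succ0$. So the head lowers the loss at a fixed positive rate up to some time $T_0>0$. The errors accumulated up to time $T$ total at most $C_T\eta$. Hence there is $\ell>0$, independent of $T$, such that for small $\eta$,

$$L_t\le L_\varnothing-\ell\qquad(T_0\le t\eta\le T).$$

In this range, (2.1) gives $\ell\le f_t^\top u_t\le C(1+t\eta)|f_t|$. Since $\|\nabla_GL\|_F=|f||\Sigma r|\ge\mu|f|\sqrt L$, we obtain

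$$L_{t+1}\le L_t-\frac{\mu\eta\sqrt{L_t}}{1+t\eta}+C_T\eta^2.$$

Suppose $\sqrt{L_t}>2C_T(1+T)\eta/\mu$ throughout the range. Then each step lowers $\sqrt{L_t}$ by at least $\mu\eta/(4(1+t\eta))$. As $\eta\to0$, these decrements sum to $\frac\mu4\log\frac{1+T}{1+T_0}$. For large $T$ this exceeds $\sqrt{L_\varnothing}$, a contradiction. ∎

**Proof of Theorem 2.** *1 implies 2 and 3.* For Euclidean $\nu$, we have $\|DQ\|\le\|D\|\,\|Q\|_{\rm op}$ for every $n\times n$ matrix $Q$. Put $M=N\Sigma^{-1}$ and $D=\mathrm{GP}(M)$. Write $\|\cdot\|_*$ for the dual norm, and $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues of $\Sigma$. Then

$$\langle N,D\rangle=\lambda_{\max}\|M\|_*-\langle M,D(\lambda_{\max}I-\Sigma)\rangle\ge\lambda_{\min}\|M\|_*.$$

This proves 2 and the first condition of Lemma B.4. For the head, $-\nabla_fL=Se$, and $\langle Se,e/|e|\rangle\ge|Se|/\mathrm{cond}(S)$. Lemma B.4 gives 3.

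*If 1 fails, then 2 and 3 fail.* The set where $\nabla\nu(k)$ exists and is not parallel to $k$ has positive measure. Otherwise, Euler's identity would give $\nabla\nu(k)=\nu(k)k/|k|^2$ almost everywhere. The locally Lipschitz function $\nu(k)/|k|$ would then have zero gradient almost everywhere on the connected set $\mathbb R^n\setminus\{0\}$, and so be constant.

The subdifferential of a finite convex function is differentiable almost everywhere (Mignot, 1976). In particular, for almost every $k$ there is $C$ such that

$$|q-\nabla\nu(k)|\le C|r-k|\qquad\text{for all }r\text{ near }k\text{ and all }q\in\partial\nu(r).\tag{B.9}$$

Choose $k$ with both properties, and put $s=\nabla\nu(k)$. Since $s^\top k=\nu(k)>0$, Proposition 3.3 supplies $\Sigma$ with $c=s^\top\Sigma k<0$.

Let $\omega_*,\nu_*$ be the dual norms. For nonzero $f$ and $r$, the maximum of $f^\top Dr$ over $\|D\|\le1$ is $\omega_*(f)\nu(r)$. Since $\|pq^\top\|=\omega(p)\nu_*(q)$, a rank-one maximizer can be written as

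$$\mathrm{GP}(fr^\top)=pq^\top,\qquad\omega(p)=1,\quad\langle p,f\rangle=\omega_*(f),\quad q\in\partial\nu(r).$$

For $N=fk^\top\Sigma$, this gives $\langle N,\mathrm{GP}(N\Sigma^{-1})\rangle=\omega_*(f)\,c<0$. So 2 fails.

Since $d<n$, some $\bar G$ of rank $d$ satisfies $\bar G\Sigma k=0$. For initializations near $(0,\bar G)$, (H1) holds uniformly with the Frobenius norm. Put $E_t=p_t(q_t-s)^\top$, with $p_t=0$ if $f_t=0$. Because $r_t-k=-G_t^\top f_t$, (B.9) gives $\|E_t\|_F\le C|f_t|$. Hypotheses (H2) and (H3) follow, and Lemma B.3 proves collapse on an open set of initializations.

Fix $\varrho$ so small that $L\ge L_\varnothing/2$ on $\mathcal B_\varrho$. For any $T\ge1$ and all small constant $\eta$, the iterates remain there for $T/\eta$ steps. The open set contains initializations with $f_0=0$ and $u_0\ne0$, so 3 fails. ∎

**Proof of Proposition 4.1.** For (4.2) in the first layer, with $M\ne0$,

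$$\langle N,D\rangle=\sum_{M_{ji}N_{ji}>0}|N_{ji}|\ge\frac{\langle N,M\rangle}{\|M\|_F}\ge\frac{\|N\|_F}{\mathrm{cond}(\Sigma)}.$$

The same bound holds for the head with $S$ in place of $\Sigma$, and the left side is nonnegative when $S$ is singular.

For Adam without AP, Lemma B.1(i) bounds the updates. The gradients therefore change by at most $C_T\eta$ per step. By Lemma B.1(ii), each layer's Adam output has inner product at least $\sum_{j,i}|N_{ji}|-C_T\eta$ with $N$. Lemma B.4 applies to both methods. ∎

### B.6 Limitations

The trajectory results concern Gaussian inputs, squared loss and a scalar linear target. Theorem 1 requires a fast head and does not treat $c=0$. The global learning guarantees are for linear networks, and Theorem 2 models GPs without momentum.

We set weight decay and Adam's denominator offset to zero. Exact convergence in Theorem 1(a) also requires exact gradients. With errors of size $\zeta$ and a constant step $\eta$, we prove that collapse persists for training time of order $1/(\eta+\zeta)$, and make no claim beyond that. We ran no experiments, and do not know how often collapse occurs in large networks.
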